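# A short metric proof of convergence for an extragradient-like method on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Liu proved that their self-adaptive extragradient-like method converges for solvable pseudomonotone equilibrium problems on finite-dimensional Hadamard manifolds. The bifunction is assumed to be of Lipschitz type, upper semicontinuous in its first variable, and convex and subdifferentiable in its second. We give a short proof of this theorem under the same assumptions and for all the original parameters. Consecutive proximal steps are linked by the triangle inequality, instead of being rewritten around a common center. The unfavorable term then cancels, and the whole theorem follows from one energy inequality.

**MSC:** 47J20; 90C25; 90C33

**Keywords:** Equilibrium problem; Pseudomonotone bifunction; Golden ratio algorithm; Hadamard manifold

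## 1 Introduction

Minimization problems, saddle point problems and Nash games can all be written as equilibrium problems. Colao et al. [1] studied this model on Hadamard manifolds, where convexity is understood along geodesics. Given a nonempty closed convex subset $E$ of such a manifold and a bifunction $S:E\times E\to\mathbb R$ with $S(x,x)=0$, one seeks $x\in E$ with

$$S(x,z)\ge 0,\quad \forall z\in E. \tag{EP}$$

We write $\mathrm{EP}(S;E)$ for the set of solutions.

For variational inequalities in linear spaces, Malitsky [2] introduced the golden ratio algorithm. It alternates a proximal step with an averaging step, which keeps a weight $\varphi$ on the previous average. Hieu et al. [3] and Yang and Liu [4] developed self-adaptive methods of this kind for equilibrium problems. Chen and Liu [5] then gave a version on Hadamard manifolds, and their convergence result [5, Theorem 3.2] is our subject. For related methods in Hadamard spaces, see Semenov and Vedel [6] and Salisu et al. [7].

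The proofs in [2, 3, 5] rewrite the previous proximal step around the current average. This produces an unfavorable term, which Malitsky's argument absorbs when $\varphi\ge(\sqrt5-1)/2$. The theorem of Chen and Liu admits weights arbitrarily close to $1/2$, and they handle this term by a further cosine estimate and a weighted Young inequality.

Small weights have also been studied for monotone variational inequalities in Euclidean space. With $\varphi=1/2$ and constant stepsize, Alacaoglu et al. [8] prove boundedness by a separate induction, while Chang et al. [9] use an energy with a negative term and a lemma showing that the energy is nonnegative. Recently, Soe et al. [10] reached every $\varphi\in(1/3,1)$. They avoid Malitsky's substitution by means of a vector identity, a three-term energy and an optimized Young inequality.

In this paper we leave the previous proximal step at its own center. When $\varphi\ge1/2$, the center moves by at most half the length of that step, and the triangle inequality accounts for the move. The resulting loss is covered by the gain from averaging. This proves the full theorem of [5] without tangent-vector calculations, angle comparisons or any additional argument for small weights.

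We retain from [2] the pairing of two consecutive proximal inequalities and the form of the energy. From [3] we take the stepsize bound and the idea of passing to the limit in the energy inequality itself. The closing Fejér-type argument is classical. Our contribution is the matching pair of estimates (6) and (7).

Section 2 recalls two standard inequalities. Section 3 states the algorithm and proves its convergence, and Sect. 4 concludes.

## 2 Preliminaries

Throughout, $\mathbb M$ is a finite-dimensional Hadamard manifold, that is, a complete simply connected Riemannian manifold of nonpositive sectional curvature. Its distance is denoted by $d$. Closed bounded subsets of $\mathbb M$ are compact, and any two points $p,q$ are joined by a unique geodesic segment. For $t\in[0,1]$, let $[p,q]_t$ be the point of this segment at distance $t\,d(p,q)$ from $p$.

Curvature enters only through the textbook fact that $\mathbb M$ is a CAT(0) space, in the following form.

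**Proposition 2.1** ([11, Chap. 1]) *For $p,q,z\in\mathbb M$ and $t\in[0,1]$,*

$$d^2([p,q]_t,z)\le(1-t)\,d^2(p,z)+t\,d^2(q,z)-t(1-t)\,d^2(p,q). \tag{1}$$

**Definition 2.2** A set $E\subset\mathbb M$ is *convex* if $[p,q]_t\in E$ for all $p,q\in E$ and $t\in[0,1]$. A function $f:E\to\mathbb R$ on such a set is *convex* if $f([p,q]_t)\le(1-t)f(p)+tf(q)$ for all these $p,q,t$. It is *subdifferentiable on $E$* if for each $p\in E$ there is $\xi\in T_p\mathbb M$ with $f(z)\ge f(p)+\langle\xi,\exp_p^{-1}z\rangle$ for all $z\in E$.

The next lemma is also standard (see [11, Chap. 2]). We include its proof for completeness.

**Lemma 2.3** *Let $E\subset\mathbb M$ be nonempty, closed and convex, and let $f$ be convex and subdifferentiable on $E$. For $x\in\mathbb M$ and $\lambda>0$, the function $h=2\lambda f+d^2(x,\cdot)$ has a unique minimizer $p=:\operatorname{prox}_{\lambda f}(x)$ on $E$, and*

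$$d^2(x,p)+d^2(p,z)-d^2(x,z)\le2\lambda\big(f(z)-f(p)\big),\quad\forall z\in E. \tag{2}$$

*Proof* A subgradient $\xi$ at any $q\in E$ gives $f\ge f(q)-\|\xi\|\,d(q,\cdot)$. Hence $h$ is lower semicontinuous with bounded sublevel sets, so it has a minimizer $p$. By convexity and (1), for $z\in E$ and $0<t<1$,

$$h(p)\le h([p,z]_t)\le(1-t)h(p)+t\,h(z)-t(1-t)\,d^2(p,z).$$

Subtracting $h(p)$, dividing by $t$ and letting $t\to0$ gives $h(p)+d^2(p,z)\le h(z)$. This is (2), and it implies uniqueness. □

## 3 Main result

Let $E\subset\mathbb M$ be nonempty, closed and convex, and let $S:E\times E\to\mathbb R$ vanish on the diagonal. The assumptions are those of [5]:

- **(A1)** For $x,y\in E$, $S(x,y)\ge0$ implies $S(y,x)\le0$.
- **(A2)** There are $k_1,k_2>0$ such that, for all $x,y,z\in E$,
 $$S(x,z)-S(x,y)-S(y,z)\le k_1d^2(x,y)+k_2d^2(y,z).$$
- **(A3)** Each function $S(x,\cdot)$ is convex and subdifferentiable on $E$.
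- **(A4)** Each function $S(\cdot,z)$ is upper semicontinuous on $E$.

We write $y_n$ for the point called $\bar x_n$ in [5], and collect the constants of the stepsize rule into one number $\mu$.

---

**Algorithm 3.1** (Extragradient-like method of [5])

**Initialization:** Take $x_0,y_0,y_1\in E$, $\lambda_1>0$, $\varphi\in[\frac12,1)$ and $\mu\in(0,\frac14)$.

**Iterative steps:** For $n=1,2,\dots$, do the following.

**Step 1** Put

$$x_n=[x_{n-1},y_n]_{1-\varphi},\qquad y_{n+1}=\operatorname{prox}_{\lambda_nS(y_n,\cdot)}(x_n).$$

Stop if $y_{n+1}=x_n=y_n$.

**Step 2** Put $\Delta_n=S(y_{n-1},y_{n+1})-S(y_{n-1},y_n)-S(y_n,y_{n+1})$. If $\Delta_n\le0$, let $\lambda_{n+1}=\lambda_n$. Otherwise let

$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu}{\Delta_n}\big(d^2(y_{n-1},y_n)+d^2(y_n,y_{n+1})\big)\Big\}.$$

---

**Remark 1** Every parameter choice of [5] is included. There, $x_n=\exp_{y_n}(\varphi\exp_{y_n}^{-1}x_{n-1})$, which is the point in Step 1, and

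$$\mu=\frac{\alpha\delta\theta}{4\varphi},\qquad \alpha,\delta\in(0,1),\quad\theta\in(0,1],\quad 1-\frac{1-\theta}{2-\theta}\,\alpha<\varphi<1.$$

Since $\alpha<1$ and $\theta(2-\theta)\le1$, these conditions give $\varphi>\frac1{2-\theta}\ge\max\{\frac12,\theta\}$. Thus $\varphi>\frac12$ and $0<\mu<\frac14$.

**Remark 2** By Lemma 2.3, the iterates are well defined and lie in $E$. Set

$$u_n=d(x_n,y_{n+1}),\qquad v_n=d(y_n,y_{n+1}).$$

For $n\ge1$, inequality (2) reads

$$u_n^2+d^2(y_{n+1},z)-d^2(x_n,z)\le2\lambda_n\big(S(y_n,z)-S(y_n,y_{n+1})\big),\quad\forall z\in E. \tag{3}$$

If the algorithm stops at step $n$, this reduces to $0\le S(x_n,z)$, so $x_n$ solves (EP). From now on we consider a run that does not stop.

**Remark 3** By (A2) and induction, the nonincreasing sequence $\{\lambda_n\}$ is bounded below by $\min\{\lambda_1,\mu/\max\{k_1,k_2\}\}$. It therefore has a positive limit. Together with Step 2, this gives

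$$\rho_n:=\frac{\lambda_n}{\lambda_{n-1}}\le1,\qquad\rho_n\to1,\qquad\lambda_n\Delta_n\le\frac{\mu}{\rho_{n+1}}\big(v_{n-1}^2+v_n^2\big). \tag{4}$$

**Lemma 3.1** *Suppose that (A2) and (A3) hold and that Algorithm 3.1 does not stop. Define*

$$a_n(z)=\frac{d^2(x_n,z)}{1-\varphi}+\sqrt\mu\,v_{n-1}^2 .$$

*Then there is $N$ such that, for all $n\ge N$ and $z\in E$,*

$$a_{n+1}(z)+\frac{\sqrt\mu}{2}\,u_{n-1}^2\le a_n(z)+2\lambda_nS(y_n,z). \tag{5}$$

*Proof* Since $2\sqrt\mu<1$, by (4) we can choose $N\ge2$ with $\rho_n\ge2\sqrt\mu$ for all $n\ge N$. Fix such an $n$. Applying (1) to $x_{n+1}=[x_n,y_{n+1}]_{1-\varphi}$ gives

$$\frac{d^2(x_{n+1},z)-d^2(x_n,z)}{1-\varphi}+\varphi u_n^2\le d^2(y_{n+1},z)-d^2(x_n,z).$$

By (3) and $\varphi\ge\frac12$, it follows that

$$\frac{d^2(x_{n+1},z)-d^2(x_n,z)}{1-\varphi}+\frac32u_n^2\le2\lambda_n\big(S(y_n,z)-S(y_n,y_{n+1})\big). \tag{6}$$

Next, $d(x_{n-1},x_n)=(1-\varphi)u_{n-1}\le\frac12u_{n-1}$. The triangle inequality and $2u_{n-1}u_n\le u_{n-1}^2+u_n^2$ yield

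$$d^2(x_{n-1},y_{n+1})\le\Big(\frac12u_{n-1}+u_n\Big)^2\le\frac34u_{n-1}^2+\frac32u_n^2 .$$

Hence (3), taken at index $n-1$ with test point $y_{n+1}$, gives

$$v_n^2+\frac14u_{n-1}^2-\frac32u_n^2\le2\lambda_{n-1}\big(S(y_{n-1},y_{n+1})-S(y_{n-1},y_n)\big). \tag{7}$$

Add $\rho_n$ times (7) to (6), and discard $\frac32(1-\rho_n)u_n^2\ge0$ on the left:

$$\frac{d^2(x_{n+1},z)-d^2(x_n,z)}{1-\varphi}+\rho_n\Big(v_n^2+\frac14u_{n-1}^2\Big)\le2\lambda_nS(y_n,z)+2\lambda_n\Delta_n .$$

Here $\rho_n\ge2\sqrt\mu$. Also $2\lambda_n\Delta_n\le\sqrt\mu\,(v_{n-1}^2+v_n^2)$, by (4) and $\rho_{n+1}\ge2\sqrt\mu$. Substituting these two bounds gives (5). □

**Theorem 3.2** *Suppose that (A1)–(A4) hold and $\mathrm{EP}(S;E)\ne\emptyset$. Then either Algorithm 3.1 stops at a solution of (EP), or $\{x_n\}$ and $\{y_n\}$ converge to the same solution of (EP).*

*Proof* By Remark 2, we may assume that the algorithm does not stop. For any solution $s$, (A1) gives $S(y_n,s)\le0$. By (5), the nonnegative sequence $\{a_n(s)\}_{n\ge N}$ is then nonincreasing, and $\sum u_n^2<\infty$. Thus $\{x_n\}$ is bounded, and

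$$d(x_n,x_{n+1})\le u_n\to0,\qquad d(x_n,y_n)\le u_{n-1}\to0,\qquad v_n\le u_{n-1}+u_n\to0. \tag{8}$$

Choose a subsequence $x_{n_j}\to p\in E$, and let $z\in E$. By (8), $y_{n_j}\to p$, and both $a_{n_j}(z)$ and $a_{n_j+1}(z)$ tend to $d^2(p,z)/(1-\varphi)$. Using (A4), (5) and $\lim\lambda_n>0$, we get

$$S(p,z)\ge\limsup_{j\to\infty}S(y_{n_j},z)\ge\lim_{j\to\infty}\frac{a_{n_j+1}(z)-a_{n_j}(z)}{2\lambda_{n_j}}=0 .$$

So $p$ is a solution, and therefore $\{a_n(p)\}_{n\ge N}$ is nonincreasing. Its subsequence $a_{n_j}(p)$ tends to $0$, so $a_n(p)\to0$. Hence $x_n\to p$, and $y_n\to p$ by (8). □

By Remark 1, Theorem 3.2 contains [5, Theorem 3.2].

**Remark 4** The cancellation between (6) and (7) removes the rescaling of tangent vectors [5, (3)–(5), (11)] and the extra estimate needed to absorb the term it creates [5, (22)–(24)]. Inequality (1), already used for the proximal step, replaces the cosine and angle calculations [5, (12)–(14), (18)–(20)]. Since (5) holds for every $z\in E$, we also need no second use of (A2), no continuity of $\exp^{-1}$ and no comparison of two cluster points [5, (27)–(33)].

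Some Euclidean results allow larger stepsizes or smaller weights than Algorithm 3.1 does [2, 3, 8–10]. Those ranges lie outside the theorem of [5], and we do not claim them.

## 4 Conclusions

Under its original assumptions, the convergence theorem of Chen and Liu follows from the strong convexity of the squared distance, the triangle inequality and the compactness of closed bounded sets. The proof also shows that the coupled restrictions on $\alpha,\delta,\theta,\varphi$ can be replaced by the two independent and weaker conditions $\frac12\le\varphi<1$ and $0<\mu<\frac14$.
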